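# Statistical Linkage Learning Can Need $16^k$ Individuals on Decidable Unitation Functions of Order $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prusik, Frej and Przewozniczek estimated the population size sufficient for Statistical Linkage Learning (SLL) to decompose a concatenation of symmetric unitation functions. We determine, up to factors polynomial in the block length $k$, the worst case over all decidable unitation functions, with equal values at neighbouring unitations allowed. For $r$ blocks and $n=rk$ genes, $O(k^6 16^k\log n)$ individuals always give a perfect decomposition with probability $0.9$. For $k\equiv4\pmod 6$, an explicit three-valued function requires $\Omega(k^4 16^k\log r)$. For symmetric functions the corresponding base is $4$.

The lower bound extends beyond the dependency structure matrix. Let $k$ be large and $k^2\le n\le2^{k/3}$, and consider all methods that see only the pair frequencies of one population of at least $nk^{13}$ individuals. On our function, the best of them needs $\Theta(k^3 16^k\log n)$ individuals. On a variant for $k\equiv3\pmod 6$, all of them fail however large the population is.

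**Keywords:** linkage learning, problem decomposition, dependency structure matrix, population size, lower bound

## 1. Introduction

### 1.1. Background

Optimizers such as the linkage tree genetic algorithm [3] and the Parameter-less Population Pyramid [4] look for dependent genes by counting pairs of values in a population. The counts are turned into a dependency structure matrix (DSM), from which the mixing masks are built. This approach is called Statistical Linkage Learning (SLL). Its basic cost is the number of individuals needed before the counts reveal the structure of the problem.

Prusik, Frej and Przewozniczek [1] studied this cost for hill-climbed populations on concatenations of a unitation function. They gave a sufficient population size for symmetric functions. They also found *undecidable* functions, for which two genes of one block are stochastically independent. They named the extension of their estimate to non-symmetric functions as future work.

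We ask how good such an extension can be. A block of $k$ genes has only $2^k$ values, so one might expect a non-zero covariance to be at least about $2^{-k}$, and about $4^k$ individuals to detect it. This is correct for symmetric functions. Without symmetry the answer is $16^k$, the fourth power of the cost of searching a block exhaustively.

### 1.2. Related work

#### Population size for perfect decomposition

The Fill measure of linkage quality and an estimate for trap functions come from [2]. The closest work to ours is [1], which treats symmetric functions and shows that the undecidable pair distributions lie on a parabola. The estimates in both papers are sufficient conditions for a given function. They do not determine how hard a decidable function of a given order can be. The runtime analysis of optimal mixing in [5] assumes that the blocks are known.

#### Functions with independent pairs

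Concatenated parity functions are a known obstacle to learning linkage from low-order statistics [6]. Exact cancellations in binomial sums have also been used to construct symmetric Boolean functions with vanishing Fourier coefficients [7].

Section 5.2 of [1] argues that pairwise independence defeats every method based on the distributions of pairs. For theoretical distributions this is immediate. For empirical frequencies it depends on the function, because their joint fluctuations carry information of higher order. We prove the claim for a new function in the range stated above. We also show that empirical frequencies do reveal the blocks of the undecidable function ridge-$k_2$ of [1].

#### Approximation in total variation

Pair counts form a Gram matrix. Bubeck and Ganguly [8] proved a Gaussian approximation in total variation for Gram matrices of independent log-concave data, with sample size about the cube of the dimension. Our data are discrete and dependent within blocks, so we argue directly. We use Lindeberg's replacement method, the Mineka coupling [9] and the stopping argument of Hoffmann-Jørgensen [10].

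### 1.3. Article contents

Section 2 fixes the model. Section 3 constructs the hard function and determines the worst case for the DSM (Theorem 9). Section 4 proves a lower bound for all methods based on the pair counts of one large population, together with a matching upper bound (Theorem 13). Section 5 shows why that theorem needs both a large population and more than pairwise independence. Section 6 lists what remains open.

## 2. Basic notions

Logarithms are natural unless a base is shown. Let $r,k\ge2$ and $n=rk$. The genes are partitioned into $r$ *blocks* of size $k$. The fitness is the sum of $g(u)$ over the blocks, where $u$ is the number of ones in a block (its *unitation*) and $g:\{0,\dots,k\}\to\mathbb R$. We call $g$ *symmetric* if $g(u)=g(k-u)$ for all $u$.

The First Improvement Hill Climber (FIHC) visits the genes in a uniformly random order and keeps a flip only if it strictly increases the fitness. It repeats this until no flip is kept. As in [1], a *population* consists of $s$ independent uniform strings, each optimized by FIHC with its own order.

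The blocks of an individual are independent. They have a common law $\mu$ on $\{0,1\}^k$, which is invariant under permutations of the genes. For distinct genes $i,j$ of one block put
$$p=\mathbb P(x_i=1),\qquad c=\operatorname{Cov}(x_i,x_j).$$
When $0<p<1$, also put
$$\rho=\frac{c}{p(1-p)},\qquad \tilde x_i=\frac{x_i-p}{\sqrt{p(1-p)}}.$$

**Definition 1** (following [1]). Let $H_i$ be the empirical entropy of gene $i$, and let $I_{ij}$ be the empirical mutual information of genes $i$ and $j$. The DSM has entries
$$D_{ij}=1-\frac{I_{ij}}{H_i+H_j-I_{ij}},$$
with any fixed convention for $0/0$. It gives a *perfect decomposition* if every entry for two genes of one block is smaller than every entry for genes of different blocks. The function $g$ is *decidable* if $c\neq0$.

**Definition 2.** The *table* of a population is $N=(N_{ij})_{i\le j}$, where $N_{ij}$ counts the individuals with $x_i=x_j=1$. A *pairwise method* is any rule, possibly randomized, that receives $N$, $s$ and $g$ and returns for each gene $i$ a list $L_i$ of $k-1$ other genes. Its quality is the average Fill measure,
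$$\operatorname{Fill}=\frac1{n(k-1)}\sum_{i=1}^n\#\{j\in L_i:\ j\text{ is in the block of }i\}.$$

The table and $s$ determine the empirical distribution of every pair of genes. Pairwise methods therefore cover every distance computed from these distributions, followed by any clustering procedure.

We write $\mathrm{KL}$ for relative entropy and
$$H_q(\hat q)=\hat q\log\frac{\hat q}{q}+(1-\hat q)\log\frac{1-\hat q}{1-q}.$$
We use Pinsker's inequality $\mathrm{KL}(P\|Q)\ge\frac12\|P-Q\|_1^2$. We also use the Chernoff bound $\mathbb P(H_q(\hat q)>z)\le2e^{-sz}$, where $\hat q$ is the frequency of an event of probability $q$ in $s$ independent trials.

## 3. Theoretical analysis of the worst case

### 3.1. Population size and covariance

The first two lemmas use standard tools to relate the population size to $c$. Throughout, $0<\alpha<1$.

**Lemma 3.** *If $c\ne0$ and $s\ge8c^{-2}\log\frac{4n^2}{1-\alpha}$, then the DSM gives a perfect decomposition with probability at least $\alpha$.*

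*Proof.* Each pair of genes has four possible values, so there are at most $2n^2$ frequencies to consider. With probability at least $\alpha$, each frequency $\hat q$ and its expectation $q$ satisfy $H_q(\hat q)\le c^2/8$, and hence $|\hat q-q|\le|c|/4$. Assume this holds.

The frequency $\hat p$ of ones at any gene satisfies $|\hat p-p|\le|c|/2\le p(1-p)/2$. Let $h$ be the binary entropy function. By concavity, $h(\hat p)/h(p)$ lies between $\hat p/p$ and $(1-\hat p)/(1-p)$, and so in $[\frac12,\frac32]$. Thus
$$h(p)\le H_i+H_j\le3h(p).$$

Let $P$ and $\hat P$ be the theoretical and empirical distributions of a pair. If its genes lie in different blocks, then $P$ is a product, so $I_{ij}\le\mathrm{KL}(\hat P\|P)$. Put $\psi(a,b)=a\log(a/b)-a+b\ge0$. Then $\mathrm{KL}(\hat P\|P)$ is a sum of four terms $\psi(\hat q,q)$, and each is at most $\psi(\hat q,q)+\psi(1-\hat q,1-q)=H_q(\hat q)$. Hence $I_{ij}\le c^2/2$.

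Now let the genes share a block. Their covariance is $P_{00}P_{11}-P_{01}P_{10}$, and the gradient of this expression has $\ell_1$-norm $1$ on the simplex. The empirical covariance therefore satisfies $|\hat c|\ge3|c|/4$. The $\ell_1$-distance from $\hat P$ to the product of its marginals is $4|\hat c|$, so $I_{ij}\ge8\hat c^2\ge9c^2/2$.

It follows that $I_{ij}/(H_i+H_j)$ is at least $3c^2/(2h(p))$ within blocks and at most $c^2/(2h(p))$ between blocks. The entry $D_{ij}$ is a strictly decreasing function of this ratio. ∎

**Lemma 4.** *If $c\neq0$ and the DSM gives a perfect decomposition with probability at least $\alpha$, then $s\ge\rho^{-2}\log(\alpha^2r)$.*

*Proof.* Choose genes $i,j_1$ in the first block and a gene $j_b$ in each block $b\ge2$. A perfect decomposition implies that $D_{ij_1}<D_{ij_b}$ for all $b\ge2$. If these $r+1$ genes were independent Bernoulli$(p)$ variables, this event would have probability at most $1/r$, by symmetry.

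Relative to that product law, the true law of these genes in one individual has density $1+\rho\tilde x_i\tilde x_{j_1}$. The second moment of this density is $1+\rho^2$. The Cauchy–Schwarz inequality gives $\alpha^2\le(1+\rho^2)^s/r\le e^{s\rho^2}/r$. ∎

**Lemma 5.** *If $g$ is decidable, then $|c|\ge k^{-3}4^{-k}$. If $g$ is also symmetric, then $|c|\ge2k^{-2}2^{-k}$.*

*Proof.* The law of the final unitation $U$ of a block is the same for every order of climbing. For a fixed order, $U$ is a function of a uniform string. So $a=2^k\mathbb EU$ and $b=2^k\mathbb E\binom U2$ are integers, and
$$c=\frac{2b}{k(k-1)2^k}-\frac{a^2}{k^24^k}$$
is an integer multiple of $1/(k^2(k-1)4^k)$. For symmetric $g$ the second fraction equals $\frac14$, so $c$ is an integer multiple of $2/(k(k-1)2^k)$. ∎

### 3.2. A ridge function of period three

For even $k$, the function ridge-$k_2$ of [1] equals $0$ at odd $u$, $1$ at even $u<k$, and $2$ at $u=k$. Its law $\mu$ is uniform on the strings of even unitation. We use period three instead, with a correction at $u=0$.

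**Definition 6.** Let $k\equiv3$ or $4\pmod6$. Put
$$V=\begin{cases}\{0\}\cup\{2,5,\dots,k-1\}&\text{if }k\equiv3,\\ \{3,6,\dots,k-1\}&\text{if }k\equiv4,\end{cases}
\qquad
\text{ridge-}k_3(u)=\begin{cases}0&\text{if }u\in V,\\2&\text{if }u=k,\\1&\text{otherwise.}\end{cases}$$

For example, the values of ridge-$10_3$ are $1,1,1,0,1,1,0,1,1,0,2$. For a set $S$ of genes, write $y_S=\prod_{i\in S}y_i$.

**Lemma 7.** *For ridge-$k_3$, two genes of one block take the values $00,01,10,11$ with probabilities*
$$\left(\tfrac14+\theta,\ \tfrac14,\ \tfrac14,\ \tfrac14-\theta\right),\qquad\text{where }\ \theta=\begin{cases}0&\text{if }k\equiv3\pmod6,\\ 2/(k2^k)&\text{if }k\equiv4\pmod6.\end{cases}$$
*Moreover, $|\mu(y_S=1)-2^{-|S|}|\le2^{-k}$ for every set $S$ of genes in a block.*

*Proof.* No two elements of $V$ are consecutive, and $k-1\in V$. So FIHC leaves a block unchanged if its unitation is outside $V$. Otherwise it flips the first gene of the block that it visits and makes no further change.

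Let $R(d)$ count the strings with unitation in $V$ that have ones on $d$ prescribed genes. Let $|S|=d\ge1$. FIHC moves mass $\frac dkR(d)2^{-k}$ out of the event $y_S=1$, and it moves mass $\frac dk(R(d-1)-R(d))2^{-k}$ into it. Therefore
$$\mu(y_S=1)=2^{-d}+\frac{d\,\Delta_d}{k2^k},\qquad\Delta_d=R(d-1)-2R(d).$$

The unitation is congruent to $k-1$ modulo $3$ exactly when the number of zeros is congruent to $1$. Summing the binomial formula over the cube roots of unity gives the classical identity
$$T(m):=\sum_{j\equiv1\ (\mathrm{mod}\ 3)}\binom mj=\frac{2^m+2\cos\frac{(m-2)\pi}3}{3}.$$
Hence $T(m+1)-2T(m)$ equals $1,0,-1,-1,0,1$ for $m\equiv0,1,\dots,5\pmod6$, respectively.

For $d\ge1$ we have $R(d)=T(k-d)$, so $|\Delta_d|\le1$ for $d\ge2$. Because of the correction at $u=0$, we have $R(0)=T(k)+1$ for $k\equiv3$ and $R(0)=T(k)-1$ for $k\equiv4$. Thus $(\Delta_1,\Delta_2)=(0,0)$ in the first case and $(-2,-1)$ in the second. In both cases $p=\frac12-\theta$ and $\mathbb P(11)=\frac14-\theta$. Both claims follow. ∎

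In particular $c=-\theta^2$. So ridge-$k_3$ is undecidable for $k\equiv3$. For $k\equiv4$ it is decidable, and since $\theta\le\frac1{32}$,
$$\frac{256}{k^416^k}\le\rho^2=\frac{\theta^4}{(\frac14-\theta^2)^2}\le\frac{260}{k^416^k}.\tag{1}$$

**Remark 8.** In the geometry of [1], the independent pair distributions form a parabola whose apex is the uniform distribution. Symmetric functions lie on its axis, where a displacement $\theta$ from the apex gives a covariance of order $\theta$. The distribution in Lemma 7 lies exactly on the tangent at the apex, where the same displacement gives a covariance of order $\theta^2$.

### 3.3. Main theorem

**Theorem 9.** *Suppose that a perfect decomposition is required with probability at least $\alpha$.*

1. *For every decidable $g$ of order $k$, it is sufficient that*
$$s\ge8k^6\,16^k\log\frac{4n^2}{1-\alpha}.$$
2. *For $k\equiv4\pmod6$ and the decidable function ridge-$k_3$, it is necessary that*
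$$s\ge\frac{k^4\,16^k}{260}\log(\alpha^2r).$$
3. *For every decidable symmetric $g$, it is sufficient that $s\ge2k^44^k\log\frac{4n^2}{1-\alpha}$. For every even $k\ge4$, some decidable symmetric $g$ requires $s\ge2^{-10}k^24^k\log(\alpha^2r)$.*

*Proof.* The sufficient conditions follow from Lemmas 3 and 5. Part 2 follows from Lemma 4 and (1).

For the last claim, change the values of ridge-$k_2$ at $0$ and $k$ to $-1$. The mass $2^{1-k}$ that ended at unitation $0$ now ends at $2$, and the same mass moves from $k$ to $k-2$. The probability of $01$ is $\mathbb E[U(k-U)]/(k(k-1))$, so it rises from $\frac14$ by
$$\frac{8(k-2)}{k(k-1)2^k}.$$
Hence $0<|\rho|\le32/(k2^k)$, and Lemma 4 applies. ∎

The effect is large already at benchmark sizes. For $k=r=10$ and $\alpha=0.9$, Table 1 of [1] gives $26\,874$ individuals as sufficient for the bimodal function. With the same parameters, ridge-$10_3$ requires more than $8\cdot10^{13}$.

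## 4. What can be said without the DSM

Theorem 9 concerns one distance and a strict notion of success. We now allow every pairwise method, and we ask only that it find a fixed fraction of the dependencies.

In this section $g$ is ridge-$k_3$, the order $k$ is sufficiently large, and $n\le2^{k/3}$. The letter $C$ denotes absolute constants.

Let $\nu$ be the law of $k$ independent Bernoulli$(p)$ genes, and define
$$\mu'(y)=\nu(y)\Big(1+\rho\sum_{i<j}\tilde y_i\tilde y_j\Big).$$
This is a probability law with the same one-gene and two-gene marginals as $\mu$. The products $\tilde y_i\tilde y_j$ are orthonormal under $\nu$, so
$$\mathrm{KL}(\mu'\|\nu)\le\chi^2(\mu'\|\nu)=\tbinom k2\rho^2.\tag{2}$$
For $|S|=d$ we have $\mu'(y_S=1)=p^d+O(k^2|\rho|)$ and $|p^d-2^{-d}|\le\theta$. Together with Lemma 7, this gives
$$|\mu(y_S=1)-\mu'(y_S=1)|\le2^{1-k}\quad\text{for all }S.\tag{3}$$
We also have
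$$2^{-k-1}\le\mu(y),\ \mu'(y)\le2^{1-k}\quad\text{whenever the unitation of }y\text{ is outside }V.\tag{4}$$
Indeed, $\mu'(y)=(1+o(1))2^{-k}$. Under FIHC such a string keeps its own mass and receives at most $2^{-k}/k$ from each neighbour.

The laws $\mu$ and $\mu'$ are far apart, since $\mu$ vanishes on about a third of all strings. We will show that large populations drawn from them nevertheless have almost the same table.

### 4.1. Shifting the table

Tables lie in the integer lattice with basis $e_{ij}=e_{ji}$. An individual $x$ contributes $\tau(x)=\sum_{i\le j}x_ix_je_{ij}$ to the table. Changing $x_i$ from $0$ to $1$ increases this contribution by
$$v_i(x)=e_{ii}+\sum_{a\ne i}x_ae_{ia}.$$

Products of signed measures on the lattice denote convolutions, and $\delta_v$ is the unit mass at $v$. For a probability measure $F$, put
$$|v|_F=\|(\delta_v-\delta_0)F\|_1.$$
This quantity is subadditive in $v$ and is unchanged when $v$ is negated. It does not increase when $F$ is convolved with another probability measure.

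The following lemma is the standard consequence of the Mineka coupling [9].

**Lemma 10.** *If $|v|_F\le1$, then $|v|_{F^m}\le3/\sqrt{m+1}$.*

*Proof.* The measure $E=\min(F,\delta_{-v}F)$ has mass at least $\frac12$, and $F\ge\frac12(\delta_0+\delta_v)E$. So $F^m$ is a mixture of laws containing the factor $(\frac12(\delta_0+\delta_v))^J$, where $J$ is binomial with $m$ trials and success probability at least $\frac12$.

Shifting this factor by $v$ changes it in $\ell_1$ by at most $2\max_a\binom Ja2^{-J}\le2/\sqrt{J+1}$. Since $\mathbb E\frac1{J+1}\le\frac2{m+1}$, Jensen's inequality gives the claim. ∎

A *hybrid* is a random string with independent blocks, each having law $\mu$ or $\mu'$. Fix a block $B$ and write $x=(y,w)$, where $y$ is the part inside $B$. Let $e^*$ be the basis vector of a fixed pair of distinct genes in $B$, and put
$$\pi=\tfrac13(\delta_0+\delta_{e^*}+\delta_{2e^*}).$$
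Convolution with $\pi$ adds a little noise to one entry of the table. Some noise is needed: for $k\equiv3$, the sum of $N_{ij}$ over the pairs in a block of law $\mu$ is always divisible by $3$.

**Lemma 11.** *Let $x=(y,w)$ be a hybrid, let $G$ be the law of $\tau(x)$, and let $F=\pi G^t$ with $t\ge nk^2$. For distinct $i,j\in B$,*
$$|e_{ij}|_F\le Ck^3\sqrt{n/t}\qquad\text{and}\qquad\big(\mathbb E\,|v_i(0,w)|_F^{\,k}\big)^{1/k}\le Ck^3\sqrt{n/t}.$$

*Proof.* Put $t_0=nk^2$ and $\varepsilon=3\sqrt{t_0/t}$.

*Step 1: the table says little about one bit.* Call $x$ *$i$-free* if the number of ones among the other genes of the block of $i$ is positive and congruent to $k$ modulo $3$. The unitation of that block is then outside $V$ for both values of $x_i$. By (4), $x$ is $i$-free with probability at least $\frac17$. In that case the probability $q$ of $x_i=1$, given all other genes, lies in $[\frac15,\frac45]$.

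Take $t_0+1$ independent copies $x^1,x^2,\dots$ of $x$. Let $N$ be their table, and let $W$ consist of all their genes other than $i$. Given $W$, the bits $x_i^l$ are independent, and $N$ has at most $(t_0+2)^n$ possible values. Hence
$$\sum_lI(x_i^l;N\mid W)\le H(N\mid W)\le n\log(t_0+2)\le nk.$$
The summands are equal. The part of $W$ belonging to the other copies is independent of $x^1$, so
$$I(x_i^1;N\mid x^1_{-i})\le I(x_i^1;N\mid W)\le1/k,$$
where $x^1_{-i}$ is $x^1$ without gene $i$.

Given $x^1_{-i}$, the two conditional laws of $N$ are translates of $G^{t_0}$ at $\ell_1$-distance $d=|v_i(x^1)|_{G^{t_0}}$. By Pinsker's inequality, the mutual information at this value of $x^1_{-i}$ is at least $\frac12q(1-q)d^2$. For an $i$-free string this is at least $\frac2{25}d^2$.

Call $x$ *good* if it is $i$-free and $|v_i(x)|_{G^{t_0}}\le1$. We have shown that
$$\mathbb P(x\text{ is }i\text{-free but not good})\le13/k.\tag{5}$$
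By Lemma 10 with $m=\lfloor t/t_0\rfloor$, every good $x$ satisfies $|v_i(x)|_{G^t}\le\varepsilon$.

*Step 2: single entries.* Let $a\notin B$, and let $j,l,m\in B\setminus\{i\}$ be distinct. Consider three modifications of a string:

- changing $x_a$ from $0$ to $1$;
- changing $x_jx_l$ from $01$ to $10$;
- changing $x_jx_lx_m$ from $000$ to $111$.

For each modification, let $\mathcal A$ be the set of $i$-free strings with the stated initial values. In the first case we also require the strings to be $a$-free. By (4), $\mathbb P(\mathcal A)\ge\frac1{72}-o(1)$.

On $\mathcal A$ the modification is injective, keeps the string $i$-free, and changes its probability by a factor of at most $4$. By (5), the strings of $\mathcal A$ that are not good, or whose image is not good, have total probability at most $65/k$. So some good string has a good image. Subtracting their vectors $v_i$ gives
$$|e_{ia}|_{G^t},\quad|e_{ij}-e_{il}|_{G^t},\quad|e_{ij}+e_{il}+e_{im}|_{G^t}\ \le\ 2\varepsilon.$$

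These bounds hold for every $i\in B$, and they imply $|3e^*|_{G^t}\le6\varepsilon$. Since $(\delta_{e^*}-\delta_0)\pi=\frac13(\delta_{3e^*}-\delta_0)$, we get $|e^*|_F\le2\varepsilon$. Any pair in $B$ is obtained from the pair of $e^*$ by exchanging at most two genes. Thus $|e_{ij}|_F\le6\varepsilon$, which proves the first claim.

If $(y,w)$ is good for some $y$, it follows that $|v_i(0,w)|_F\le\varepsilon+6(k-1)\varepsilon$. Being $i$-free is independent of $w$, so (5) gives
$$\mathbb P\big(|v_i(0,w)|_F>6k\varepsilon\big)\le91/k\le1/20.\tag{6}$$

*Step 3: an exponential tail.* We use the stopping argument of [10]. Put $M=12k\varepsilon$, and let $w'$ be an independent copy of $w$. For each block $B'\neq B$ define
$$\xi_{B'}=\sum_{a\in B'}(w_a-w'_a)e_{ia}.$$
These vectors are independent, and $|\xi_{B'}|_F\le M$ by Step 2. The sum of any fixed subfamily is a difference of two vectors distributed as $v_i(0,w)$. By (6), its size $|\cdot|_F$ exceeds $M$ with probability at most $\frac1{10}$.

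Consider the walk of partial sums, started at any index. If it reaches distance more than $2M$ from its start, then with conditional probability at least $\frac9{10}$ it ends at distance more than $M$. So it reaches distance more than $2M$ with probability at most $\frac19$. At the first such moment its distance is at most $3M$.

Restarting at each such moment shows that the full sum $v_i(0,w)-v_i(0,w')$ has size greater than $3\ell M$ with probability at most $9^{-\ell}$, for every integer $\ell\ge1$. Applying (6) to the independent copy $w'$, we obtain
$$\mathbb P\big(|v_i(0,w)|_F>(3\ell+1)M\big)\le2\cdot9^{-\ell}.$$
The $k$th moment is therefore at most $(CkM)^k$, which proves the second claim. ∎

### 4.2. Removing the dependencies of higher order

**Lemma 12.** *Let $s\ge nk^{13}$. Let $N$ and $N'$ be the tables of $s$ independent individuals whose blocks have laws $\mu$ and $\mu'$, respectively. They can be coupled so that, with probability at least $1-2^{-k/4}$, they differ in at most $r$ entries, and by at most $2k^2$ in each.*

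*Proof.* We change the law of one block $B$ at a time. Let $G$ and $G'$ be the laws of $\tau(x)$ for two hybrids that differ only in $B$, where they have laws $\mu$ and $\mu'$.

Let $S$ range over the $K=k(k+1)/2$ subsets of $B$ of size one or two. Put $v_{\{i\}}=v_i(0,w)$ and $v_{\{i,j\}}=e_{ij}$. Then $\tau(y,w)=\tau(0,w)+\sum_Sy_Sv_S$, so
$$\delta_{\tau(y,w)}=\delta_{\tau(0,w)}\prod_S\big(\delta_0+y_S(\delta_{v_S}-\delta_0)\big).$$
Expanding the product gives the exact identity
$$G-G'=\sum_{\mathcal H}a_{\mathcal H}\,\mathbb E_w\Big[\delta_{\tau(0,w)}\prod_{S\in\mathcal H}(\delta_{v_S}-\delta_0)\Big].\tag{7}$$
Here $\mathcal H$ ranges over families of the sets $S$, and
$$a_{\mathcal H}=\mu(y_{\bigcup\mathcal H}=1)-\mu'(y_{\bigcup\mathcal H}=1).$$
The coefficients with $|\mathcal H|\le1$ vanish, because $\mu$ and $\mu'$ agree on pairs. By (3), the others have absolute value at most $2^{1-k}$.

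Put $t=\lfloor(s-1)/(2K)\rfloor\ge s/(2k^2)$, and let $F$ be either $\pi G^t$ or $\pi G'^{\,t}$. Convolve (7) with $F^K$, assigning one factor $F$ to each $S\in\mathcal H$. The term of $\mathcal H$ then has norm at most $|a_{\mathcal H}|\,\mathbb E_w\prod_{S\in\mathcal H}|v_S|_F$. At most $k$ of these factors depend on $w$, so Lemma 11 and Hölder's inequality give
$$\mathbb E_w\prod_{S\in\mathcal H}|v_S|_F\le\big(Ck^4\sqrt{n/s}\big)^{|\mathcal H|}.$$
There are at most $k^{2j}$ families of size $j$, and $Ck^6\sqrt{n/s}\le\frac12$. Therefore
$$\|(G-G')F^K\|_1\le2^{1-k}\sum_{j\ge2}\big(Ck^6\sqrt{n/s}\big)^j\le\frac{Cnk^{12}}{s\,2^k}.$$

Now write
$$G^s-G'^{\,s}=\sum_{l=0}^{s-1}(G-G')\,G^l\,G'^{\,s-1-l}.$$
In each term one of the two exponents is at least $Kt$. Hence
$$\|\pi^K(G^s-G'^{\,s})\|_1\le Cnk^{12}2^{-k}.$$

Apply this to the $r$ blocks in turn. After noise with law $\pi^K$ is added in every block, the laws of $N$ and $N'$ are at distance at most $Cn^2k^{11}2^{-k}\le2^{-k/4}$. Couple the two noisy tables optimally. The noise affects $r$ entries and takes values in $\{0,\dots,2K\}$ at each, which gives the claim. ∎

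### 4.3. The threshold for pairwise methods

**Theorem 13.** *Let $k\equiv3$ or $4\pmod6$ be sufficiently large, and let $2k\le n\le2^{k/3}$. Consider the concatenation of ridge-$k_3$ with a uniformly random partition into blocks.*

1. *Let $s\ge nk^{13}$, and put $\eta=sk\rho^2+12(\log n)/k$. Every pairwise method satisfies*
$$\mathbb E\operatorname{Fill}\le\min\Big\{\frac1r+2\sqrt\eta,\ \frac{1+\eta}{\log r}\Big\}+2^{-k/4}.$$
2. *If $k\equiv4\pmod6$ and $s\ge k^316^k\log n$, then some pairwise method finds all blocks with probability at least $1-1/n$.*

*Proof of part 1.* By fixing its random choices, we may assume that the method is deterministic. Extend it arbitrarily to all points of the lattice.

First fix the lists $L_i$, and give the genes independent uniform labels from $\{1,\dots,r\}$. Let $\phi_i^-$ be the fraction of $L_i$ consisting of genes that precede $i$ and share its label. Define $\phi_i^+$ in the same way for the genes that follow $i$. Let $a_i$ be the fraction of $L_i$ that precedes $i$.

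Given the earlier labels, $\phi_i^-$ lies in $[0,1]$ and has mean $a_i/r$. For $\lambda>0$, convexity and successive conditioning give
$$\mathbb E\exp\Big(\lambda\sum_i\phi_i^-\Big)\le\exp\Big(\frac{e^\lambda-1}r\sum_ia_i\Big).$$
The same holds for $\phi_i^+$, with $1-a_i$ in place of $a_i$. We combine the two bounds by the Cauchy–Schwarz inequality and condition on every label being used exactly $k$ times. This is the most likely vector of label counts, so its probability is at least $(n+1)^{-r}$. For fixed lists and a uniform partition we obtain
$$\mathbb E\exp\Big(\frac{\lambda n}2\operatorname{Fill}\Big)\le(n+1)^r\exp\Big(\frac{(e^\lambda-1)n}{2r}\Big).\tag{8}$$

Let $P$ be the joint law of the partition and a population with block law $\mu'$, and let $N'$ be the table of that population. Let $Q$ be the corresponding law with $\nu$ in place of $\mu'$. Under $Q$, the population is independent of the partition. By (2), $\mathrm{KL}(P\|Q)\le snk\rho^2/2$.

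Let $\Phi$ be the largest Fill that the method attains on a lattice point differing from $N'$ in at most $r$ entries, by at most $2k^2$ in each. There are at most $(5k^2n^2)^r$ such points, and this set depends only on $N'$. Since $5k^2n^2(n+1)\le n^6$, inequality (8) gives
$$\log\mathbb E_Q\,e^{\lambda n\Phi/2}\le6r\log n+\frac{(e^\lambda-1)n}{2r}.$$
The variational inequality $\mathbb E_PZ\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^Z$ now yields
$$\mathbb E_P\Phi\le\frac1\lambda\Big(\eta+\frac{e^\lambda-1}r\Big).$$

By Lemma 12, applied for each partition, the expected Fill on the true table is at most $\mathbb E_P\Phi+2^{-k/4}$. The choice $\lambda=\log r$ gives the second bound. If $\eta\le1$, the choice $\lambda=\sqrt\eta$ gives the first, because $e^\lambda-1\le\lambda+\lambda^2$. If $\eta>1$, the first bound is trivial.

*Proof of part 2.* We use the usual union bound for planted partitions (see, e.g., [11]). Choose the partition into $k$-sets that minimizes the sum of $N_{ij}$ over pairs in a common part. Every gene has $k-1$ partners in every candidate. So it is equivalent to minimize the sum of $\tilde x_i\tilde x_j$ over these pairs and over the population.

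Suppose a candidate separates $m\ge1$ true pairs. It then joins $m$ false pairs. For one individual put
$$Z=\sum_{\text{joined false pairs}}\tilde x_i\tilde x_j-\sum_{\text{separated true pairs}}\tilde x_i\tilde x_j.$$
Then $|Z|\le3m$, and $\mathbb EZ=m|\rho|$ because $\rho<0$. By Lemma 7, the law of any four genes is within $O(2^{-k})$ of uniform. Since $m\le nk$,
$$\mathbb EZ^2\le2m+O(m^22^{-k})\le3m.$$
The candidate can be chosen only if the sum of $Z$ over the population is non-positive. By Bernstein's inequality and $m|\rho|=o(1)$, this has probability at most $\exp(-sm\rho^2/8)$.

Call a gene *misplaced* if its part contains at most half of its true block. A wrong candidate has $j\ge1$ misplaced genes, and then $m\ge jk/4$. Each part holds the majority of at most one block. The parts can therefore be labelled so that every gene that is not misplaced carries the label of its own block. Hence at most $(nr)^j$ candidates have $j$ misplaced genes.

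By (1), $sk\rho^2\ge256\log n$. The probability of an error is thus at most
$$\sum_{j\ge1}\big(n^2e^{-sk\rho^2/32}\big)^j\le\sum_{j\ge1}n^{-6j}\le\frac1n.\qquad∎$$

To interpret the theorem, let $k\to\infty$ with $k^2\le n\le2^{k/3}$ and $s\ge nk^{13}$. Then $\log r\ge\frac12\log n$ and $12(\log n)/k<3$.

- For $k\equiv4\pmod6$, the expected Fill of every pairwise method tends to $0$ if $s=o(k^316^k\log n)$. With $k^316^k\log n$ individuals, all blocks can be found.
- For $k\equiv3\pmod6$ we have $\rho=0$. The expected Fill of every pairwise method tends to $0$, however large $s$ is.

## 5. Two examples of what a table can reveal

### 5.1. Small populations

The assumption $s\ge nk^{13}$ in Theorem 13 can be weakened by at most a factor polynomial in $k$. The reason is that a small population can be reconstructed from its table.

This follows from a theorem of Odlyzko [12]. Take $s\le r-10r/\log r$ independent uniform vectors in $\{\pm1\}^r$. The probability that their span contains a sign vector other than these vectors and their negatives is $4\binom s3(3/4)^r+O((7/10)^r)$.

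**Proposition 14.** *Consider ridge-$k_3$ with $k\to\infty$, $n\le2^{k/3}$ and $20k\log n\le s\le r/2$. With probability tending to $1$, the blocks can be found from the table.*

*Proof.* Write the population as an $s\times n$ matrix $Y$ of signs. The table gives $Y^{\mathsf T}Y$, and hence the row space of $Y$. It also gives the sum of the rows.

For the analysis, restrict $Y$ to one gene from each block. The result is within $rs\theta=o(1)$ of a uniform sign matrix in total variation. The rows of a uniform matrix are linearly dependent with probability at most $2^{s-r}$, because a subspace of dimension $j$ contains at most $2^j$ sign vectors. So, with high probability, the restriction is injective on the row space of $Y$. By Odlyzko's theorem, the only sign vectors in that space are then, with high probability, the rows and their negatives. The sum of the rows fixes the signs, and the population is determined.

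No individual has unitation in $V$ on a block. Any other $k$-set $S$ splits at least two blocks. In each of two such blocks, choose one gene inside $S$ and one outside. With probability $\frac14-o(1)$, both chosen pairs have unequal values and some other gene of $S$ equals $1$. This follows from Lemma 7 and Chebyshev's inequality.

Given this event and all the remaining genes, the unitation on $S$ takes three consecutive positive values, each with probability at least $\frac14$. One of these values lies in $V$. So each individual rules out $S$ with probability at least $\frac1{17}$. Since $n^ke^{-s/17}\to0$, only the blocks remain. ∎

### 5.2. The parity ridge

Pairwise independence alone does not imply the conclusion of Theorem 13.

**Proposition 15.** *Consider the undecidable function ridge-$k_2$ with even $k\ge4$, $r\ge k$ and $s\ge2k\log_2n$. With probability tending to $1$ as $n\to\infty$, the blocks can be found from the table.*

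*Proof.* Work over $\mathbb F_2$ and view $N$ as a symmetric matrix. The individuals are uniform on the $(n-r)$-dimensional space of strings with even unitation in every block. For a $k$-set $S$ with indicator $1_S$,
$$N1_S=\sum_{l=1}^s\langle x^l,1_S\rangle\,x^l.$$
This vanishes if $S$ is a block.

Otherwise the coefficients $\langle x^l,1_S\rangle$ are independent fair bits. Given these bits, and provided that they are not all zero, the sum is uniform on an affine space of dimension $n-r-1$. So the probability that some $k$-set other than a block satisfies $N1_S=0$ is at most $n^k(2^{-s}+2^{r+1-n})$. This tends to $0$. ∎

## 6. Conclusions

The estimate of [1] can be extended to all decidable unitation functions. In doing so, its worst case necessarily grows from $4^k$ to $16^k$, up to polynomial and logarithmic factors. In the range of Theorem 13, no other distance or clustering procedure applied to the pair frequencies lowers this base.

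Three questions remain open.

1. The upper and lower bounds of Theorem 9 differ by a factor of $O(k^2\log k)$ for $\alpha=0.9$.
2. Ridge-$k_3$ takes equal values at some neighbouring unitations. The model and the main theorem of [1] allow such ties, but the explicit formulas in its Section 5 exclude them. For functions without ties we prove only that the base lies between $4$ and $16$. The lower bound comes from the example in part 3 of Theorem 9.
3. Our bounds concern one hill-climbed population. We do not know whether they persist for optimizers that learn from populations changed by selection and mixing.
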